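# A short hardness proof for the membership problem of the {0, 1/2}-closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Pokutta and Schulz proved that separating $\{0,1/2\}$-cuts is strongly NP-hard for polytopes in the unit cube, and even for set-packing systems given by a clique matrix with linearly many rows. We obtain both results from one short parity argument. The set-packing matrices in our reduction have three 1s in each row and at most three in each column.

*Keywords:* Integer programming; $\{0,1/2\}$-cuts; Separation; Set packing; Computational complexity

## 1. Introduction

Let $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, and $P=\{x\in\mathbb R^n: Ax\le b\}$. If $\lambda\ge 0$ and $\lambda^{\mathsf T}A$ is integral, then every integer point of $P$ satisfies the Gomory–Chvátal cut [5,10]

$$(\lambda^{\mathsf T}A)x\le\lfloor\lambda^{\mathsf T}b\rfloor. \tag{1}$$

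Caprara and Fischetti [3] call (1) a *$\{0,1/2\}$-cut* when $\lambda\in\{0,1/2\}^m$. Adding all such cuts to $Ax\le b$ gives the *$\{0,1/2\}$-closure* of the system. For polytopes in the unit cube, the membership problem for this closure is the complement of the following problem.

> The input is an integral system $Ax\le b$ defining a polytope $P\subseteq[0,1]^n$, together with a rational point $\hat x\in P$. Is some $\{0,1/2\}$-cut of the system violated by $\hat x$?

Letchford, Pokutta and Schulz showed that this problem is strongly NP-complete [11, Theorem 2.1]. They also showed that it remains so when the system consists of the non-negativity and maximal clique inequalities of a graph with $O(n)$ maximal cliques [11, Theorem 3.1].

We prove both theorems by a single reduction from MAX-CUT, whose NP-completeness is the only result that we assume. Apart from non-negativity, our system has one kind of inequality, $y_e+z_p+z_q\le1$, where $pq$ runs over the edges of some disjoint cycles. The point $\hat x$ takes only two values and makes all these inequalities tight. Parity then forces a violated cut to use each cycle entirely or not at all, and a choice of cycles is a choice of one side of a cut in the MAX-CUT instance. Section 2 contains the proof, and Section 3 records two by-products.

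### 1.1. Related work

Without the condition $P\subseteq[0,1]^n$, strong NP-completeness is due to Caprara and Fischetti [3]; see also Caprara and Letchford [4]. For the unit cube, we know of three earlier proofs. The first proof in [11] starts from DECODING OF LINEAR CODES and extends the system of [3] by suitably scaled bounds; it does not give the set-packing result. The second, which is the closest to ours, starts from EXACT 3-COVER. It uses several kinds of cliques with three different slacks, and excludes the unwanted combinations of cliques one after another. In our proof there are no slacks, and one estimate takes the place of this case analysis. The third proof, by Brugger and Schulz [2, Corollary 4], comes from their reduction of STABLE SET to recognizing integrality of the closure. It allows the bounds $0\le x\le\mathbf 1$ to be part of the system, as does ours.

Some of our ingredients are borrowed. The violation criterion (3) below is the zero-slack case of the criterion of [3], in the form given in [11], and the term "exposed" is also from [11]. Caprara and Fischetti [3] identified separation with finding a minimum-weight member of a binary clutter, and it is classical that MAX-CUT is a problem of this type. Representing a binary choice by a cycle is likewise a standard device. Our contribution is the system (5) and the parity argument that goes with it.

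For the full Gomory–Chvátal closure, which we do not treat, hardness was established by Eisenbrand [7] in general, by Cornuéjols, Lee and Li [6] in the unit cube, and by Eisenbrand, Fiorini, Rohwedder and Wei [8] for optimization in the packing case.

## 2. A reduction from MAX-CUT

Let $M$ be a 0/1-matrix with $n$ columns. We identify each row with the set of variables in its support, and consider the set-packing system

$$Mx\le\mathbf 1,\qquad -x\le 0. \tag{2}$$

The *intersection graph* of $M$ has the variables as its vertices, two of them being adjacent when they share a row [12]. We call $M$ a *clique matrix* if its rows are exactly the maximal cliques of this graph, each listed once.

A $\{0,1/2\}$-cut of (2) is determined by the set $T$ of rows of $M$ that receive the multiplier $1/2$. Indeed, let $\phi_i$ count the rows in $T$ that contain $x_i$, and call $x_i$ *exposed* if $\phi_i$ is odd. Integrality requires that $-x_i\le0$ be used precisely for the exposed variables, so the cut is

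$$\sum_{i=1}^n\lfloor\phi_i/2\rfloor\,x_i\le\lfloor |T|/2\rfloor .$$

Suppose that $\hat x\ge0$ and $M\hat x=\mathbf 1$, and let $w(T)$ be the sum of $\hat x_i$ over the exposed variables. Since $\sum_i\phi_i\hat x_i=|T|$, the left-hand side of the cut equals $(|T|-w(T))/2$ at $\hat x$. Hence

$$\hat x\text{ violates the cut given by }T\quad\Longleftrightarrow\quad |T|\text{ is odd and }w(T)<1. \tag{3}$$

For a set $S$ of vertices of a multigraph, $\delta(S)$ denotes the set of edges with one end in $S$ and the other outside $S$, and $\delta(v):=\delta(\{v\})$. The unweighted MAX-CUT problem, stated next, is NP-complete [9].

> Given a graph $G_0=(V,E_0)$ and a positive integer $k$, is there a set $S\subseteq V$ with $|\delta(S)|\ge k$?

**Theorem 2.1.** *It is strongly NP-complete to decide whether a rational solution $\hat x$ of (2) violates a $\{0,1/2\}$-cut of (2). This holds even if $M\hat x=\mathbf 1$ and $M$ is a clique matrix with fewer than $n$ rows, three 1s in each row, and at most three 1s in each column.*

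**Proof.** The set $T$ is a certificate, so the problem is in NP.

Take an instance of MAX-CUT. We may assume that $G_0$ has no isolated vertices and that $k\le|E_0|$. Form $G=(V,E)$ by replacing every edge with four parallel edges and adding a single loop at some vertex. From now on, $\delta$ refers to $G$. Then $|E|$ is odd, every $|\delta(v)|$ is even, and all these numbers are at least 4. With $K:=|E|-4k+1\ge2$, the instance has answer "yes" if and only if

$$|E\setminus\delta(S)|<K\quad\text{for some }S\subseteq V. \tag{4}$$

*The system.* Take disjoint cycles $C_*$ of length $|E|$ and $C_v$ of length $|\delta(v)|$, for $v\in V$. To keep them apart from $G$, we speak of their *nodes* and *links*. Label the links of $C_*$ bijectively with the elements of $E$, and those of $C_v$ bijectively with the elements of $\delta(v)$. Introduce a variable $y_e$ for each $e\in E$ and a variable $z_p$ for each node $p$. Each link $pq$, with label $e$, gives one row of $Mx\le\mathbf 1$:

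$$y_e+z_p+z_q\le1. \tag{5}$$

Define $\hat x=(\hat y,\hat z)$ by

$$\hat y_e=\frac1K\quad\text{for all }e,\qquad \hat z_p=\frac{K-1}{2K}\quad\text{for all }p.$$

Then $\hat x\ge 0$ and $M\hat x=\mathbf 1$. The construction takes polynomial time, and all numerators and denominators are at most $2|E|$.

*The matrix.* Each variable lies in one, two or three rows. There are as many rows as nodes, and thus fewer rows than variables. In the intersection graph, no two $y$-variables are adjacent, and no three $z$-variables are pairwise adjacent, as all cycles have length at least 4. So a clique with more than two elements has the form $\{y_e,z_p,z_q\}$ for a link $pq$. The label $e$ occurs at most once on the cycle through $pq$, so $pq$ must be the link that carries it, and the clique is a row. Every smaller clique is contained in a row. Hence $M$ is a clique matrix.

*The violated cuts.* By (3), we must decide whether some set $T$ of links of odd size has $w(T)<1$. Every row contains exactly one $y$-variable, so an odd set $T$ exposes at least one $y$-variable. If $T$ contains some but not all links of a cycle, it also exposes two $z$-variables, namely those at the ends of a maximal path of $T$ on that cycle. In that case

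$$w(T)\ge\frac1K+2\cdot\frac{K-1}{2K}=1 .$$

We may therefore restrict attention to unions of whole cycles. As $C_*$ is the only odd cycle, the unions of odd size are precisely the sets

$$T_S=C_*\cup\bigcup_{v\in S}C_v,\qquad S\subseteq V.$$

The set $T_S$ exposes no $z$-variable. The label $e$ occurs twice in $T_S$ if $e\in\delta(S)$, and once or three times otherwise. Thus $w(T_S)=|E\setminus\delta(S)|/K$, and a violated cut exists if and only if (4) holds. $\square$

A clique matrix with fewer than $n$ rows has an intersection graph with fewer than $n$ maximal cliques, so Theorem 2.1 contains [11, Theorem 3.1]. It also yields [11, Theorem 2.1] and its refinement [2, Corollary 4].

**Corollary 2.2.** *For integral systems that define a polytope in $[0,1]^n$, membership in the $\{0,1/2\}$-closure is strongly coNP-complete. This remains true if the system is required to include $-x\le0$ and $x\le\mathbf 1$.*

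**Proof.** A violated inequality of the system, or the multiplier vector of a violated cut, certifies non-membership. For the matrices constructed above, each bound $x_i\le1$ is the sum of an inequality (5) and two non-negativity constraints. So (2) defines a polytope in $[0,1]^n$, and the first claim follows from Theorem 2.1.

For the same reason, a $\{0,1/2\}$-cut that uses upper bounds can be derived from (2) alone with non-negative half-integral multipliers. Splitting off the integer parts of the multipliers writes it as a $\{0,1/2\}$-cut of (2) plus a non-negative combination of the inequalities (2). Adding the upper bounds therefore leaves the closure unchanged. $\square$

## 3. Concluding remarks

Unless P = NP, neither occurrence of "three" in Theorem 2.1 can be lowered to "two". Separation takes polynomial time when the constraint matrix, not counting variable bounds, has at most two odd entries in each row, or at most two in each column [3]. Brandl and Schulz [1, Section 4] observed that the construction of [2] gives hardness with three odd entries per column, and also with at most three odd entries in all rows but one. Theorem 2.1 needs no exceptional row, and its matrix is binary.

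The same instances prove strong NP-completeness of separation for set-covering systems $Mx\ge\mathbf 1$, $x\ge0$, and for set-partitioning systems $Mx=\mathbf 1$, $x\ge0$, with each equation written as two inequalities. Reversing a row that is tight at $\hat x$ changes neither its slack nor the parities of its coefficients and right-hand side, and the two directions of a row cancel if both are used. Hence criterion (3) applies unchanged.
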